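# On Row Normalization in Spectral Clustering: A square-root law and matching examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng, Jordan and Weiss showed that the row-normalized spectral embedding of well-separated data gathers around $k$ orthonormal vectors. Let $\theta$ be the largest conductance of a cluster divided by the $(k+1)$-st Laplacian eigenvalue. For clusters of arbitrary sizes, the best previous bound on the mean squared error within a cluster is $O(k\theta)$. We prove the bound $O(\sqrt k\,\theta)$ and show that it is optimal. It follows from a stronger fact: the root mean square of the $k$ cluster errors is $O(\theta)$. For clusters of comparable volume, every error is $O(\theta k^{\theta})$. Examples match our bound jointly in the number of clusters, their imbalance, and the average and pointwise affinity between them, up to a constant factor and the constant in one exponent.

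## 1 Introduction

A standard form of spectral clustering represents each point by its entries in $k$ eigenvectors, and scales this vector to unit length. The main theorem of Ng, Jordan and Weiss [10] explains why this helps: under four assumptions, the points of cluster $i$ land near a vector $r_i$, and the $r_i$ are orthonormal. Their bound on the mean squared error has order $C(k^3\epsilon_1+k^2\epsilon_2^2)/\delta^2$. Here $\delta$ is the eigengap within the clusters, $\epsilon_1$ and $\epsilon_2$ measure the affinity between clusters, and $C$ measures the spread of the degrees.

Later analyses use a single ratio $\theta$, the largest conductance of a cluster divided by the $(k+1)$-st eigenvalue of the normalized Laplacian. They begin with the structure theorem of Peng, Sun and Zanetti [11], which was sharpened and extended in [5, 9, 8, 13]. Write $E_i$ for the degree-weighted mean squared error on cluster $i$. For the row-normalized embedding, this approach gives $\sum_iE_i=O(k\theta)$, as in Mizutani [9]. The recent analysis of Li et al. [7] has the same dependence on $k$.

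A bound on the sum controls a typical cluster, and Macgregor and Sun [8] use such a bound to remove $k$ from the total error when the volumes are nearly equal. For a specified cluster, or for the total error with unequal volumes, it is informative only when $\theta\lesssim1/k$.

We show that the correct threshold is $\theta\asymp1/\sqrt k$. Our main theorem gives, for arbitrary degrees and volumes,

$$\sum_{i=1}^kE_i^2=O(k\theta^2),\qquad\text{and hence}\qquad \max_iE_i=O(\sqrt k\,\theta). \tag{1}$$

It also gives $E_i=O(\theta\sqrt\beta\,(k/\beta)^{\theta})$ for a cluster whose volume is $\beta\le k$ times the smallest volume. Under the hypotheses of [10], it replaces $k^3\epsilon_1+k^2\epsilon_2^2$ by $\beta\epsilon_2^2$, for each cluster separately. Section 4 gives the matching examples.

## 2 Algorithm

The input is an integer $k\ge2$ and a symmetric nonnegative matrix $A\in\mathbb R^{n\times n}$, $n>k$, with positive row sums $d_j$. The Gaussian affinities of [10] are one example. We allow diagonal entries.

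1. Set $D=\operatorname{diag}(d_j)$ and $L=D^{-1/2}AD^{-1/2}$.
2. Let the columns of $X\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $L$.
3. Set $y_j=X_j/|X_j|$, where $X_j$ is row $j$ of $X$ and $|\cdot|$ is Euclidean length.
4. Divide the vectors $y_j$ into $k$ groups.

This is the algorithm of [10], where step 4 is carried out by K-means. Our main theorem, like theirs, concerns the output of step 3. We return to step 4 in Section 3.4.

## 3 Analysis of algorithm

Fix a partition $S_1,\dots,S_k$ of the points. The *volume* of a set is the sum of its degrees. Let $v_i$ be the volume of $S_i$ and $v_{\min}=\min_iv_i$. For $j\in S_i$, let $b_j=\sum_{l\notin S_i}A_{jl}$. Given orthonormal $r_1,\dots,r_k$, define

$$E_i=\frac1{v_i}\sum_{j\in S_i}d_j|y_j-r_i|^2 .$$

We work with $F=D^{-1/2}X$, whose rows have the same directions as those of $X$.

### 3.1 Informal discussion: A hub with satellites

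The following heuristic shows where the square root comes from. It is not used in the proofs.

Take a "hub" of volume $k$ and $k-1$ "satellites" of volume 1, each with constant internal eigengap. If no edges join them, the rows of $F$ have length $1/\sqrt k$ on the hub and length 1 on the satellites. Now let a hub point send a fraction $\xi$ of its affinity to one satellite. Its row gains a component of size about $\xi$ in that satellite's direction, so it turns through a constant angle once $\xi\approx1/\sqrt k$. A hub of conductance $\rho$ can do this at a fraction $\rho/\xi\approx\rho\sqrt k$ of its points.

Increasing $\xi$ further raises the relative squared error of the *unnormalized* rows, which is about $(\rho/\xi)\cdot k\xi^2$, up to order $k\rho$. The normalized error goes down, since fewer points are affected and each contributes at most 4. An argument that passes through the squared error of the unnormalized rows therefore loses a factor $\sqrt k$. We will instead truncate the error first, and then apply the eigenvector equation.

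### 3.2 The general case

Let $\Delta=I-D^{-1}A$. Its eigenvalues $0=\mu_1\le\dots\le\mu_n$ are those of $I-L$, and $\Delta F=F\Lambda$ with $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_k)$.

**Assumption B1.** For some $\gamma>0$, we have $\mu_{k+1}\ge\gamma$.

This holds when each cluster is cohesive (see Section 3.4). It puts the constant vector in the column space of $F$, so no row of $X$ vanishes.

**Assumption B2.** For some $\rho>0$ and all $i$, we have $\sum_{j\in S_i}b_j\le\rho v_i$.

That is, each cluster has conductance at most $\rho$. Individual points may still be attached mostly to other clusters. The last assumption lets us gain when they are not.

**Assumption B3.** For some $\eta\in[\rho,1]$ and all $j$, we have $b_j\le\eta d_j$.

This is no restriction, since $\eta=1$ is allowed. Put

$$\theta=\rho/\gamma,\qquad\theta_\infty=\eta/\gamma,$$

and assume from now on that $\theta\le1/4$.

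We first collect what standard arguments give. For matrices or vectors with $n$ rows, write

$$\langle Z,Z'\rangle=\sum_jd_j\,Z_j\cdot Z'_j,\qquad \mathcal E(Z,Z')=\langle Z,\Delta Z'\rangle=\sum_{j<l}A_{jl}(Z_j-Z_l)\cdot(Z'_j-Z'_l),$$

and set $\|Z\|^2=\langle Z,Z\rangle$ and $\mathcal E(Z)=\mathcal E(Z,Z)$. Let $G$ have columns $g_i=\mathbf 1_{S_i}/\sqrt{v_i}$. Both $F$ and $G$ have orthonormal columns in this inner product. Let $\Pi$ and $Q$ be the orthogonal projections onto their respective column spaces. Thus $Q$ averages over each cluster.

By B2, $\mathcal E(g_i)\le\rho$. Applying $(a-b)^2\le2a^2+2b^2$ to each edge between clusters gives $\mathcal E(Gz)\le2\rho|z|^2$ for $z\in\mathbb R^k$. The variational principles for eigenvalues and B1 then yield

$$\mu_k\le2\rho,\qquad\mathcal E(F)\le\mathcal E(G)\le k\rho,\qquad\|(I-\Pi)G\|^2\le k\theta. \tag{2}$$

Let $B=F^TDG$, so that $\Pi G=FB$ and $QF=GB^T$. Since $\|(I-\Pi)Gz\|^2\le2\theta|z|^2$, the singular values of $B$ lie in $[\sqrt{1-2\theta},1]$. This gives a bound on the variance in each direction (compare [12, 3]):

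$$\|(I-Q)Fz\|^2=|z|^2-|B^Tz|^2\le2\theta|z|^2. \tag{3}$$

If $Qu=0$, then $\langle u,Fz\rangle=\langle u,(I-Q)Fz\rangle$, so (3) implies $\|\Pi u\|^2\le2\theta\|u\|^2$. Consequently

$$Qu=0\quad\Longrightarrow\quad\mathcal E(u)\ge\gamma\|(I-\Pi)u\|^2\ge\tfrac\gamma2\|u\|^2. \tag{4}$$

This also holds for matrices $u$, column by column.

Write $B=RP$ with $R$ orthogonal and $P=(B^TB)^{1/2}$. **Throughout, $r_i$ is column $i$ of $R$.** Column $i$ of $B$, which we call $\bar f_i$, is the degree-weighted mean of $\sqrt{v_i}F_j$ over $S_i$. The bounds on the singular values give

$$1-2\theta\le(\bar f_i\cdot r_i)^2\le|\bar f_i|^2\le1,\qquad|\bar f_i-r_i|\le2\theta. \tag{5}$$

For $x\neq0$, the unit vector nearest to $x$ is $x/|x|$. So for every unit vector $r$,

$$\big|\,x/|x|-r\,\big|\le2\min\{1,|x-r|\}. \tag{6}$$

It follows that

$$\sum_iE_i\le4\|F-GR^T\|^2=8\operatorname{tr}(I-P)\le8\operatorname{tr}(I-P^2)=8\|(I-\Pi)G\|^2 .$$

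By B2 and B3, the points inside and outside $S_i$ each contribute at most $\eta\rho$ to $\|\Delta g_i\|^2$. Hence $\|(I-\Pi)g_i\|^2\le2\theta\theta_\infty$. Together with (2), this proves the following version of the known structure and Davis–Kahan bounds [9, 8].

**Proposition 1 (known).** $\sum_iE_i\le8k\theta\min\{1,2\theta_\infty\}$.

Our main result assigns to each cluster a *load* $\ell_i$. The loads average at most 1, and the error grows at most as the square root of the load.

**Theorem 2.** *Assume B1, B2 and B3, with $\theta\le1/4$. Put*

$$\beta_i=\min\{k,\,v_i/v_{\min}\},\qquad\kappa_i=\beta_i\,(k/\beta_i)^{2\theta}\le k .$$

*There are positive numbers $\ell_1,\dots,\ell_k$ with*

$$\sum_i\ell_i\le k\qquad\text{and}\qquad\ell_i\le6\kappa_i,$$

*such that the orthonormal vectors $r_i$ above satisfy, for every $i$,*

$$E_i\le\min\big\{\,250\,\theta\sqrt{\ell_i},\ \ 2500\,\theta\theta_\infty\ell_i\,\big\}. \tag{7}$$

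We have not optimized the constants. Squaring and summing the first bound gives (1). By Cauchy–Schwarz, the degree-weighted K-means cost of the true partition is at most

$$\sum_iv_iE_i\le250\,\theta\Big(k\sum_iv_i^2\Big)^{1/2}. \tag{8}$$

The corresponding bound in [9, 7] has order $k\theta\max_iv_i$. The order of (8) is never larger, and it is smaller by a factor $\sqrt k$ for the volumes of Section 3.1.

### 3.3 Proof of Theorem 2

Define

$$M_i=\sum_{j\in S_i}d_j|F_j|^2,\qquad N_i=\frac1\rho\sum_{j\in S_i,\,l\notin S_i}A_{jl}|F_j-F_l|^2,\qquad\ell_i=\frac{2M_i+N_i}4 .$$

We have $\sum_iM_i=k$ and, by (2), $\sum_iN_i\le2k$. Thus $\sum_i\ell_i\le k$. Also $M_i\ge|\bar f_i|^2\ge1/2$, so $\ell_i\ge1/4$.

Fix a cluster and drop the subscript $i$. Let $\mathbb E$ denote the average over $S$ with weights $d_j/v$. Put $f=\sqrt v\,F$ on all $n$ points, so that $\mathbb Ef=\bar f$ and $\mathbb E|f|^2=M$.

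**Step 1: Truncating the error.** Let $\psi(x)=x/\max\{1,|x|\}$ be the projection of $\mathbb R^k$ onto the unit ball. Like every projection onto a closed convex set, it satisfies

$$|\psi(x)-\psi(x')|^2\le(\psi(x)-\psi(x'))\cdot(x-x'). \tag{9}$$

It is the gradient of the function $\chi$ equal to $|x|^2/2$ on the unit ball and $|x|-1/2$ outside it. The function $c\mapsto\mathbb E\chi(f-c)$ is differentiable and tends to infinity with $|c|$. Let $c$ be a minimizer, so that $\mathbb E\psi(f-c)=0$. Define

$$u_j=\begin{cases}\psi(f_j-c),&j\in S,\\0,&j\notin S,\end{cases}\qquad q=\mathbb E|u|^2,\qquad s=\frac1v\sum_{j\in S}b_j|u_j|^2 .$$

Then $Qu=0$, and (4) gives $\mathcal E(u)\ge\gamma vq/2$.

For an upper bound, apply (9) to the edges inside $S$:

$$\mathcal E(u)\le\mathcal E(u,f)-\sum_{j\in S,\,l\notin S}A_{jl}\,u_j\cdot(f_j-f_l)+vs .$$

Since $u$ is supported on $S$, the eigenvector equation and (2) give

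$$\mathcal E(u,f)=\langle u,f\Lambda\rangle\le2\rho v\sqrt{qM}.$$

By Cauchy–Schwarz, the sum over boundary edges has absolute value at most $v\sqrt{s\rho N}$. Therefore

$$\tfrac\gamma2\,q\le2\rho\sqrt{qM}+\sqrt{s\rho N}+s. \tag{10}$$

Because $|u_j|\le1$, we have $q\le1$ and, by B2, $s\le\rho$. By B3, $s\le\eta q$. Setting $w=\min\{1,\eta q/\rho\}$, we get $q\le w\le1$ and $s\le\rho w$. So (10) gives

$$q\le2\theta\sqrt w\,(2\sqrt M+\sqrt N+1).$$

Using $1\le\sqrt{2M}$ and Cauchy–Schwarz,

$$(2\sqrt M+\sqrt N+1)^2\le(4+2\sqrt2)(2M+N)\le5.25^2\,\ell .$$

Hence $q\le10.5\,\theta\sqrt{\ell w}$. The bounds $w\le1$ and $w\le q\theta_\infty/\theta$ now yield

$$q\le10.5\,\theta\sqrt\ell\qquad\text{and}\qquad\sqrt q\le10.5\sqrt{\theta\theta_\infty\ell}. \tag{11}$$

**Step 2: Locating the center.** We claim that

$$\sqrt E\le4\sqrt q+2|\bar f-r|. \tag{12}$$

Since $E\le4$, we may assume $q\le1/2$. Write $\bar f-c=\tau z$ with $\tau\ge0$ and $|z|=1$. For $j\in S$ we have $f_j-c-u_j=a_j(f_j-c)$, where $a_j=0$ if $|f_j-c|\le1$, and $a_j=1-1/|f_j-c|$ otherwise. In both cases $0\le a_j\le|u_j|$. Since $\mathbb Eu=0$,

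$$\tau^2=\big(\mathbb E[a\,(f-c)\cdot z]\big)^2\le q\,\mathbb E\big[((f-c)\cdot z)^2\big]\le q(2\theta+\tau^2).$$

The last inequality uses (3), which bounds the variance of $f\cdot z$ on $S$ by $2\theta$. The right side is at most $q/2+\tau^2/2$, so $\tau\le\sqrt q$. By (6),

$$|y_j-r|\le2\min\{1,|f_j-c|\}+2|c-r|\le2|u_j|+2\sqrt q+2|\bar f-r| .$$

Taking the root mean square over $S$ proves (12).

By (5), we conclude that $\sqrt E\le4\sqrt q+4\theta$. Since $\theta\le1/4\le\ell$ and $\theta\le\theta_\infty$, we have $\theta^2\le\theta\sqrt\ell/2$ and $\theta^2\le4\theta\theta_\infty\ell$. Substituting these and (11),

$$E\le(4\sqrt{10.5}+2\sqrt2)^2\,\theta\sqrt\ell\le250\,\theta\sqrt\ell,\qquad E\le(42+8)^2\,\theta\theta_\infty\ell .$$

This is (7).

**Step 3: Bounding one load.** It remains to show $\ell\le6\kappa$. If $\beta=k$, this follows from $\ell\le k$. Otherwise $\beta=v/v_{\min}<k$. Define a seminorm on $n\times k$ matrices by

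$$[Z]^2=\frac12\sum_{j\in S}d_j|Z_j|^2+\frac1{4\rho}\sum_{j\in S,\,l\notin S}A_{jl}|Z_j-Z_l|^2 .$$

Then $\ell=[F]^2$, and $[ZH]\le[Z]\,\|H\|_{\rm op}$ for every $k\times k$ matrix $H$. Choose $t>0$ with $e^{2\gamma t}=k/\beta$, and put

$$U=e^{-t\Delta}G,\qquad W=e^{-t\Delta}(I-\Pi)G .$$

We have $U-W=Fe^{-t\Lambda}B$, so $F=(U-W)B^{-1}e^{t\Lambda}$.

The matrix $e^{-t\Delta}=e^{-t}\sum_{p\ge0}t^p(D^{-1}A)^p/p!$ is stochastic. The rows of $U$ are therefore nonnegative and have squared length at most $1/v_{\min}$. In particular $|U_j-U_l|^2\le2/v_{\min}$, and B2 gives $[U]^2\le\beta/2+\beta/2=\beta$.

By B1 and (2), $\|W\|^2\le e^{-2\gamma t}k\theta=\beta\theta$ and $\mathcal E(W)\le e^{-2\gamma t}k\rho=\beta\rho$. Thus $[W]^2\le3\beta/8$.

Finally, $\|B^{-1}e^{t\Lambda}\|_{\rm op}^2\le2e^{4\rho t}=2(k/\beta)^{2\theta}$. Combining the three estimates,

$$\ell\le2\big(1+\sqrt{3/8}\big)^2\beta\,(k/\beta)^{2\theta}\le6\kappa.\qquad\blacksquare$$

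**Remark.** The results of [5, 9, 7] are stated with the average conductance, and (1) can be refined in the same way. Let $\phi_i\le\rho$ be the conductance of $S_i$, and let $\bar\theta=\sum_i\phi_i/(k\gamma)$. Since $\mathbb Eu=0$, we may replace $M$ in (10) by $\mathbb E|f-\bar f|^2$. Over all clusters, these numbers sum to $\|(I-Q)F\|^2=\|(I-\Pi)G\|^2\le k\bar\theta$. Moreover,

$$s\le\phi_i,\qquad\sum_i\rho N_i\le2\sum_i\phi_i,\qquad|\bar f_i-r_i|^2\le(I-P^2)_{ii}\le\phi_i/\gamma .$$

Use $q\le1$ on the right of (10), square, sum over clusters and apply (12). This gives $\sum_iE_i^2=O(k\theta\bar\theta)$.

### 3.4 Two consequences

We first translate the theorem to the setting of [10]. Let $n_i=|S_i|$ and $\hat d_j=d_j-b_j$. Let $\hat L^{(ii)}$ have entries $A_{jl}/(\hat d_j\hat d_l)^{1/2}$ for $j,l\in S_i$. Three of the four assumptions made there are:

- **A1.** The second largest eigenvalue of each $\hat L^{(ii)}$ is at most $1-\delta$.
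- **A3.** For $j\in S_i$, $b_j/\hat d_j\le\epsilon_2/\|\hat L^{(ii)}\|_{\rm Frob}$.
- **A4.** For $j\in S_i$, $\hat d_j\ge\sum_{l\in S_i}\hat d_l/(Cn_i)$.

Since $\hat L^{(ii)}$ has the eigenvalue 1, A3 implies $b_j\le\epsilon_2\hat d_j$. So B2 and B3 hold with $\rho=\eta=\epsilon_2/(1+\epsilon_2)$.

Next, if $\sum_{j\in S_i}\hat d_jg_j=0$ for all $i$, then A1 gives $\mathcal E(g)\ge\delta\sum_j\hat d_jg_j^2\ge\delta\|g\|^2/(1+\epsilon_2)$. These are $k$ linear conditions on the vector $g$, so B1 holds with $\gamma=\delta/(1+\epsilon_2)$. Thus $\theta=\theta_\infty=\epsilon_2/\delta$.

Finally, A4 gives $1/n_i\le C(1+\epsilon_2)d_j/v_i$, and $\delta\le2$. Theorem 2 now yields the following.

**Corollary 3.** *If A1, A3 and A4 hold and $\epsilon_2\le\delta/4$, then for every $i$,*

$$\frac1{n_i}\sum_{j\in S_i}|y_j-r_i|^2=O\!\left(C\kappa_i\,\frac{\epsilon_2^2}{\delta^2}\right).$$

The theorem of [10] needs a further assumption involving $\epsilon_1$. Its gap condition forces $\delta>(2+\sqrt2)\sqrt k\,\epsilon_2$, and its bound on the average over all points is at least $16Ck^2\epsilon_2^2/\delta^2$. In that range $k^{2\theta}<2$. Corollary 3 therefore replaces $k^2$ by $O(\min\{k,v_i/v_{\min}\})$, on each cluster.

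The second consequence is that the clusters can be read off the embedding in the whole range $\theta\lesssim1/\sqrt k$. We use a filtered form of the K-means initialization in [10]. (See [6, 2] for related uses of mass near a point of the embedding.) Call row $j$ *dense* if

$$\sum_{l:\,|y_l-y_j|\le1/5}|X_l|^2\ge\tfrac12 .$$

In step 4, take any dense $y_j$ as the first seed. Repeatedly add the dense $y_j$ farthest from the current set of seeds, until there are $k$. Assign each point to its nearest seed.

**Corollary 4.** *There is an absolute $c_0>0$ with the following property. If B1 and B2 hold and $\theta\le c_0/\sqrt{\max_i\kappa_i}$, in particular if $\theta\le c_0/\sqrt k$, the output groups can be numbered so that*

$$\operatorname{vol}(S_i\setminus\hat S_i)\le7E_iv_i=O(\theta\sqrt{\kappa_i})\,v_i\qquad\text{for every }i .$$

*Proof.* Choose $c_0$ so that $\theta\le1/50$ and all $E_i\le10^{-3}$. Call $j\in S_i$ *good* if $|y_j-r_i|\le0.1$, and *bad* otherwise. Bad points form at most a tenth of each cluster's volume. For a unit vector $z$, split $Fz$ into $QFz$, which is constant on clusters, and $(I-Q)Fz$. By (3),

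$$\sum_{j\text{ bad}}(X_j\cdot z)^2\le(\sqrt{0.1}+\sqrt{2\theta})^2<0.3 .$$

Taking $z=r_i$ and using (5), the good points of $S_i$ have $\sum|X_j|^2\ge0.96-0.3$. So every good row is dense.

Conversely, $|y_l-y_j|\le1/5$ implies $X_l\cdot y_j\ge0.98|X_l|$. If all such $l$ were bad, their total mass would be less than $0.3/0.98^2<1/2$. So every dense row is within $0.3$ of some $r_i$.

Dense rows near the same $r_i$ are at most $0.6$ apart, and those near different $r_i$ are at least $\sqrt2-0.6>0.8$ apart. The procedure therefore picks one seed near each $r_i$. A row within $0.4$ of $r_i$ is assigned to that seed, because $0.7<\sqrt2-0.7$. Markov's inequality completes the proof. $\blacksquare$

## 4 Examples

We now show that the bound $E_i=O(\min\{1,\theta\sqrt{\kappa_i},\theta\theta_\infty\kappa_i\})$ has the correct form. The construction follows Section 3.1, with a thin path added to each satellite along which an eigenvector grows.

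**Theorem 5.** *There is an absolute $c_1>0$ with the following property. Let $k\ge3$, $1\le\beta\le k$, $0<\gamma\le1/8$, $0<\rho\le\gamma/4$ and $\rho\le\eta\le1$. Put $\kappa'=\beta(k/\beta)^{\theta/16}$. There is an affinity matrix with $v_1=\dots=v_{k-1}=1$ and $v_k=\beta$ that satisfies B1, B2, B3, and A1 with $\delta=\gamma$, such that for every $r\in\mathbb R^k$,*

$$\frac1{v_k}\sum_{j\in S_k}d_j|y_j-r|^2\ \ge\ c_1\min\{1,\ \theta\sqrt{\kappa'},\ \theta\theta_\infty\kappa'\}. \tag{13}$$

*Proof.* We may assume $\eta\le\gamma$, since lowering $\eta$ to $\gamma$ does not change the right side. For $0<\lambda\le1$, replacing $A$ by $\lambda A+(1-\lambda)D$ preserves the degrees and the embedding, and multiplies $\Delta$ and every $b_j$ by $\lambda$. So it suffices to treat $\gamma=1/8$, where $\rho=\theta/8\le1/32$. We will obtain A1 from an inequality that scales in the same way.

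*Construction.* Fix $\xi\in[\rho,\eta]$, to be chosen at the end. Put $m=k-1$ and $T=\lfloor\log_4(k/\beta)\rfloor+1$, and define

$$\pi_t=4^{-t}\ \ (1\le t\le T),\qquad\pi_0=1-\sum_{t=1}^T\pi_t\ge\tfrac23,\qquad\alpha=\frac{\rho\pi_T}4,\qquad\pi_*=\frac\alpha\xi .$$

For $1\le a\le m$, satellite $S_a$ consists of points $(t,a)$, $0\le t\le T$, of degree $\pi_t$. The hub $S_k$ consists of points $(*,a)$, $1\le a\le m$, of degree $\pi_*$, and a point $o$ of degree $\beta-m\pi_*$. Since $1/6\le m\pi_T/\beta\le1$, the share $p=m\pi_*/\beta$ of the hub held by the points $(*,a)$ satisfies

$$\frac{\rho}{24\xi}\le p\le\frac14. \tag{14}$$

The edge weights are:

- $\pi_t/2$ between $(t-1,a)$ and $(t,a)$, for $1\le t\le T$;
- $\pi_*/2$ between $o$ and $(*,a)$;
- $\alpha$ between $(T,a)$ and $(*,a)$;
- $\rho/(2m)$ between $(0,a)$ and $(0,a')$, for $a\ne a'$.

At each point these weights sum to less than the prescribed degree, and a loop supplies the remainder.

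*The assumptions.* The weight leaving a satellite is at most $\rho/2+\alpha\le\rho$, and that leaving the hub is $m\alpha\le\rho\beta/4$. The ratio $b_j/d_j$ equals $\xi$ at $(*,a)$ and is at most $\rho$ elsewhere. So B2 and B3 hold.

For real $x_0,\dots,x_T$, write $x_t-x_0=(x_t-x_{t-1})+(x_{t-1}-x_0)$. In the norm with weights $\pi_1,\dots,\pi_T$, the last sequence is at most half as long as the first. The triangle inequality gives

$$\sum_{t=1}^T\pi_t(x_t-x_0)^2\le8\sum_{t=1}^T\frac{\pi_t}2(x_t-x_{t-1})^2. \tag{15}$$

Thus a function $g$ on $S_a$ that vanishes at $(0,a)$ has internal energy at least $\frac18\sum_jd_jg_j^2$. On the hub, a function vanishing at $o$ has internal energy $\frac12\sum_jd_jg_j^2$. This imposes one linear condition per cluster, so the min–max principle gives B1. As $\hat d_j\le d_j$, it also gives A1.

*Eigenvectors that distinguish the satellites.* Fix a unit vector $z\in\mathbb R^m$ with $\sum_az_a=0$. The functions with $g(o)=0$ and $g(t,a)=x_tz_a$, for $t\in\{0,\dots,T,*\}$, form a $\Delta$-invariant space. On it, $\|g\|^2=\sum_{t=0}^T\pi_tx_t^2+\pi_*x_*^2$ and

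$$\mathcal E(g)=\frac\rho2x_0^2+\sum_{t=1}^T\frac{\pi_t}2(x_t-x_{t-1})^2+\alpha(x_T-x_*)^2+\frac{\pi_*}2x_*^2 .$$

Let $x$ minimize this subject to $\|g\|=1$, with minimum $\mu$. Taking absolute values, we may assume $x\ge0$.

The test vector $x_0=\dots=x_T=1$, $x_*=0$ shows that $\mu\le\rho$. The inequality $x_t^2\le2x_0^2+2(x_t-x_0)^2$ and (15) show that $\|g\|^2\le(4/\rho)\mathcal E(g)$. Hence $\mu\ge\rho/4$, and so $\alpha\le\mu\pi_T$.

The eigenvector equation at $*$ reads $(\xi+\frac12-\mu)x_*=\xi x_T$. Therefore

$$\xi x_T\le x_*\le2\xi x_T .$$

For $1\le t\le T$, summing the equations at $t,\dots,T$ gives

$$\frac{\pi_t}2(x_t-x_{t-1})=\mu\sum_{t'=t}^T\pi_{t'}x_{t'}-\alpha(x_T-x_*)\ge\mu\sum_{t'=t}^{T-1}\pi_{t'}x_{t'} .$$

With $h=1+\rho/2$, it follows that $x_T\ge x_{T-1}$, and that $x_t\ge hx_{t-1}$ for $1\le t<T$. Thus $x_t\le h^{t+1-T}x_T$ for $0\le t\le T$. Also $\pi_*x_*^2\le\rho\xi\pi_Tx_T^2$. The normalization now gives

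$$1\le x_T^2h^{-2T}\left(\frac{h^2}{1-h^2/4}+\rho\xi\right)\le2x_T^2h^{-2T}.$$

Since $2T\ge\log_2(k/\beta)$ and $\log_2h\ge\rho/2=\theta/16$, we conclude that

$$\beta x_*^2\ge\xi^2\kappa'/2. \tag{16}$$

*The embedding.* Letting $z$ range over an orthonormal basis of $\mathbf 1^\perp$ gives $m-1$ orthonormal eigenvectors with eigenvalue $\mu$. The functions that do not depend on $a$ form an invariant space orthogonal to these. That space contains a two-dimensional subspace of the column space of $G$, so it supplies two eigenvectors with eigenvalues at most $2\rho$.

We have found $k$ orthonormal eigenvectors with eigenvalues below $\gamma$. By B1 they are the columns of $F$, up to an orthogonal transformation that does not affect the claim. Hence

$$F_{(*,a)}=(\zeta,\ x_*\omega_a),$$

where $\zeta\in\mathbb R^2$ does not depend on $a$, $\sum_a\omega_a=0$, and $|\omega_a|^2=1-1/m\ge1/2$.

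If $\sqrt\beta|\zeta|>1$, apply (3) on the hub in the direction of $(\zeta,0)$. As $|\bar f_k|\le1$, this gives $p(\sqrt\beta|\zeta|-1)^2\le2\theta=16\rho$. By (14), $16\rho/p\le384\xi\le48$. In all cases, then, $\beta|\zeta|^2\le64$.

The mean squared distance of the vectors $y_{(*,a)}$ from any $r$ is at least their variance. By (16), this variance is

$$\frac{x_*^2(1-1/m)}{|\zeta|^2+x_*^2(1-1/m)}\ge\frac{\xi^2\kappa'}{256+\xi^2\kappa'}\ge\frac{\min\{1,\xi^2\kappa'\}}{257}.$$

By (14), the left side of (13) is therefore at least an absolute constant times $(\rho/\xi)\min\{1,\xi^2\kappa'\}$. Let $\xi$ be the point of $[\rho,\eta]$ nearest to $1/\sqrt{\kappa'}$. The last expression then equals $1$, $\rho\sqrt{\kappa'}$ or $\rho\eta\kappa'$. Since $\rho=\theta/8$ and $\eta=\theta_\infty/8$, this proves (13). $\blacksquare$

These examples can be approximated by Gaussian affinities, as used in [10]. Replace each point $j$ by two twins joined with weight $A_{jj}$, and join twins of distinct points $j,l$ with weight $A_{jl}/2$. This removes the loops, keeps the old eigenvectors, and adds only eigenvalues $\mu\ge1$. Next add a small positive number to every off-diagonal entry. Since $\mu_k<\mu_{k+1}$, the parameters and errors change arbitrarily little. For large $K$, the numbers $K-2\sigma^2\log A_{jl}$ are the squared edge lengths of a nearly regular Euclidean simplex. The Gaussian affinity of its vertices at scale $\sigma$ is a multiple of $A$.

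## 5 Discussion

Take $\beta=k$ and $\eta=1$. Theorems 2 and 5 show that, for $k\ge3$ and $\theta\le1/4$, the worst-case value of $\max_iE_i$ is

$$\Theta\big(\min\{1,\sqrt k\,\theta\}\big).$$

The same holds for the degree-weighted average over all points, since the hub then has more than half of the volume. The exponent 2 in (1) is also optimal. For any $p>2$ and small $\theta$, the example has $(\frac1k\sum_iE_i^p)^{1/p}\ge c_1k^{1/2-1/p}\theta$.

For general $\beta$ and $\eta$, the two theorems agree within a constant factor whenever $\theta\log(k/\beta)=O(1)$. Outside this range they differ in the exponent of $k/\beta$, which is $2\theta$ in one and $\theta/16$ in the other. We have not determined the best constant there. For equal volumes, every cluster has error $O(\theta)$ once $\theta\le1/\log k$, while no fixed $\theta>0$ gives this for all $k$ with an absolute constant as $\theta$ becomes small.

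Guarantees for individual clusters are known for other ways of using the eigenvectors. Sinop [12] rounds the eigenspace with error $O(\sqrt\theta)$ per cluster, for arbitrary sizes. Gluch et al. [3] obtain error $O(\rho\log k/\varphi^3)$ per cluster on regular graphs whose clusters have comparable sizes and inner conductance $\varphi$. Their tail bounds for the embedding, and their inversion of a random walk on the leading eigenspace, are the closest precedents for Step 3. Those results bound symmetric differences, whereas Corollary 4 bounds the volume that each cluster loses. They do not assert that the normalized rows concentrate for arbitrary volumes, and Theorem 5 shows that concentration can fail at $\theta\asymp1/\sqrt k$. The threshold found here is thus a property of the embedding of [10], and not a limit on all clustering algorithms.

The device in Step 1, testing an equation against a truncation of its solution, comes from the theory of elliptic equations with integrable data [1]. The center $c$ is a multivariate form of Huber's location estimator [4].
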